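# Bayesian Sequential Joint Detection and Estimation Without Truncation: Exact Duality and the Optimal Run-Length to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider sequential procedures that select a hypothesis and estimate its parameter with minimum expected run-length, subject to bounds on the error probabilities and mean square errors. Reinhard, Fauß and Zoubir characterized the truncated problem by a linear program in the coefficients of a Bayesian cost function. We prove a corrected form of their theorem for arbitrary observation processes and finite or infinite horizon. We then solve the program for small estimation errors. This gives explicit asymptotic formulas for the optimal coefficients, the optimal run-length and the shortest feasible horizon. At mean square error level $\bar\beta$, the leading term of the run-length is determined by a trimmed mean of the asymptotic standard deviation. For exponential families with strictly monotone variance functions and regular priors, the second term has order $\bar\beta^{-1/3}$, and we identify its constant. Asymptotically, an optimal procedure spends its whole detection error budget on decisions that it knows to be wrong.

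**Subject Classifications:** 62L10; 62L12; 62L15; 90C05.

## 1. Introduction

A receiver that decides which model generated its data must often report the parameters of that model as well. Middleton and Esposito (1968) treated the two tasks as one Bayesian decision problem. Moustakides et al. (2012) showed how detection power can be traded for estimation accuracy, and Yılmaz et al. (2016) studied a sequential version with a combined cost.

Reinhard et al. (2018) minimize the expected run-length under separate constraints on each error probability and each mean square error (MSE). Their main result, Theorems 5.1 and 5.2 of that paper, states that the Bayes policy for suitable cost coefficients solves this problem, and that a linear program yields the coefficients and the optimal run-length. It assumes two hypotheses, conditionally independent data with a sufficient statistic, and a sufficiently large finite horizon. Its proof relies on the absence of ties between actions. The coefficients and the run-length are obtained only numerically.

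Reinhard et al. (2022) extend the truncated theory to several hypotheses. Reinhard et al. (2024) propose an untruncated threshold rule and study its first-order optimality as all error levels tend to zero. Reinhard and Zoubir (2026) survey the field.

This work strengthens the theorem of Reinhard et al. (2018) in three ways.

1. Theorem 5.1 removes the truncation and all structural assumptions on the data, and describes all optimal policies.
2. Theorem 5.2 evaluates the optimal coefficients and run-length to first order, and determines how large the horizon must be.
3. Theorem 5.3 gives the second-order term of the optimal run-length with its exact constant, for fixed as well as vanishing error probabilities.

The first step uses established tools. Lagrangian methods for constrained stopping are due to Kennedy (1982), Horiguchi (2001) and Novikov (2010), and the linear programming approach to Fauß and Zoubir (2015). Compactness of randomized stopping times goes back to Baxter and Chacon (1977). Elimination of randomization goes back to Dvoretzky et al. (1951); see also Feinberg and Piunovskiy (2002).

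The other two steps are the main contribution and are, to our knowledge, new. For pure Bayesian sequential estimation, the first-order theory is due to Bickel and Yahav (1968). For regular priors, the correction to the leading term is then a bounded number of samples (Alvo, 1977; Woodroofe, 1981). We show that a detection constraint changes the leading term and makes the correction unbounded. A trimmed mean arises for a similar reason in best-arm identification with abstention (Huang et al., 2026). Our second-order constant comes from a one-sided relative of the problem of Chernoff (1961), whose role as a limit for exponential families was studied by Bickel and Yahav (1972).

Section 2 states the problem and Section 3 reduces it to optimal stopping. Section 4 analyzes the cost function for large coefficients. The main results follow in Section 5, a discussion in Section 6 and examples in Section 7. Proofs are given in the appendices.

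## 2. Problem Statement

Let $H\in\{1,\dots,M\}$, $M\ge2$, be the true hypothesis, with $p_m=P(H=m)>0$. Let $\Theta\in\mathbb R^d$ be the random parameter. The data generate a filtration $(\mathcal F_n)_{n\ge0}$ with trivial $\mathcal F_0$. Conditioning on $H=m$ is indicated by $P_m$ and $\mathbf E_m$.

### 2.1. Assumptions and Notation

Define
$$
e_{m,n}=P(H=m\mid\mathcal F_n),\qquad \sigma^2_{m,n}=\operatorname{tr}\operatorname{Cov}_m[\Theta\mid\mathcal F_n],\qquad r_{m,n}=e_{m,n}\sigma^2_{m,n}.
$$
Thus $r_{m,n}$ is the minimum of $\mathbf E[\mathbf 1_{\{H=m\}}|\Theta-a|^2\mid\mathcal F_n]$ over $\mathcal F_n$-measurable $a$. Consequently, $r_{m,n}$ and $\underline r_n=\min_m r_{m,n}$ are supermartingales.

Assumption A1 is in force throughout. The others are used only where stated.

**A1.** $\mathbf E|\Theta|^2<\infty$.

**A2.** Almost surely, $r_{m,n}>0$ for all $m$ and $n$, $e_{H,n}\to1$, and $nr_{H,n}\to v$ for a random variable $v\in(0,\infty)$.

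**A3.** $n\mathbf E[\underline r_n]\to0$.

**A4.** Given $(H,\Theta)$, the observations $X_1,X_2,\dots$ are independent draws from one natural exponential family on $\mathbb R$, with mean $\Theta$ and variance $v=v(\Theta)$. There are disjoint compact intervals $\Lambda_m$ in the interior of the mean domain on which $v'\neq0$. Under $P_m$, the density $f_m$ of $\Theta$ is absolutely continuous on $\mathbb R$, positive in the interior of $\Lambda_m$ and zero elsewhere, and $\int (f_m')^2/f_m<\infty$.

In regular models, $v$ is the trace of the inverse Fisher information at $\Theta$. Under A4 we write $s(\theta)=\sqrt{v(\theta)}$.

**Remark 2.1.** A3 holds if $e_{H,n}\to1$ and $n|\tilde\theta_n-\Theta|^2$ is uniformly integrable for some estimators $\tilde\theta_n$. Indeed, if $\hat m$ maximizes $e_{m,n}$, then
$$
\mathbf E[\underline r_n]\le\sum_m\mathbf E[\mathbf 1_{\{\hat m\ne m\}}r_{m,n}]\le\mathbf E[\mathbf 1_{\{\hat m\ne H\}}|\tilde\theta_n-\Theta|^2]=o(1/n).
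$$

### 2.2. Formal Problem Definition

Fix a horizon $N\le\infty$. A policy $\pi$ consists of an almost surely finite stopping time $\tau\le N$, a decision $\delta$ and an estimate $\hat\theta$, both determined at time $\tau$. It may use an independent uniform random variable $U$. Its errors are
$$
\alpha_m(\pi)=P_m(\delta\ne m),\qquad \beta_m(\pi)=\mathbf E_m[\mathbf 1_{\{\delta=m\}}|\hat\theta-\Theta|^2].
$$
They form the vector $\kappa(\pi)$. The prescribed levels form the vector $\kappa=(\bar\alpha_m,\bar\beta_m)_m$.

**Problem 1.** Find $V(\kappa)=\inf\{\mathbf E[\tau]:\kappa(\pi)\le\kappa\}$, where $\inf\emptyset=\infty$, and the policies that attain it.

For coefficients $C=(\lambda_m,\mu_m)_m$, write $\langle C,\kappa\rangle=\sum_mp_m(\lambda_m\bar\alpha_m+\mu_m\bar\beta_m)$.

**Problem 2.** For $C\ge0$, minimize $J_C(\pi)=\mathbf E[\tau]+\langle C,\kappa(\pi)\rangle$.

## 3. Reduction to an Optimal Stopping Problem

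The posterior mean under the selected hypothesis minimizes all $\beta_m(\pi)$ at once. Policies use this estimator unless another is specified. Then
$$
p_m\alpha_m(\pi)=\mathbf E[\mathbf 1_{\{\delta\ne m\}}e_{m,\tau}],\qquad p_m\beta_m(\pi)=\mathbf E[\mathbf 1_{\{\delta=m\}}r_{m,\tau}],\tag{3.1}
$$
and $J_C(\pi)=\mathbf E[\tau+D_{\delta,\tau}]$, where
$$
D_{m,n}=\sum_{k\ne m}\lambda_ke_{k,n}+\mu_mr_{m,n}.
$$
Let $g_n=\min_mD_{m,n}$. For finite $N$, set $d_N=\infty$ and define backwards
$$
\rho_n=\min\{g_n,d_n\},\qquad d_{n-1}=1+\mathbf E[\rho_n\mid\mathcal F_{n-1}].\tag{3.2}
$$
For $N=\infty$, take the decreasing limits of these variables as the horizon grows. They satisfy (3.2) by dominated convergence.

Call a policy *$C$-greedy* if, almost surely, $\rho_n=d_n$ for all $n<\tau$ and $\rho_\tau=D_{\delta,\tau}$. The next result is classical in substance.

**Theorem 3.1.** *The minimum of Problem 2 is $\rho_0=\rho_0(C)$. It is attained exactly by the $C$-greedy policies, and such policies exist.*

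The proof is in Appendix A.

## 4. Properties of the Cost Function for Large Coefficients

The relevant detection and estimation coefficients turn out to grow at different rates. For $h\in(0,\infty]$ and $x>0$, define
$$
\phi_h(x)=\min_{0<t\le h}(t+x/t).
$$
The minimum is attained at $t=\min\{h,\sqrt x\}$.

**Theorem 4.1.** *Assume A2 and A3. Fix $\ell_m,\omega_m>0$ and let $\lambda_m=T\ell_m$, $\mu_m=T^2\omega_m$. If $T\to\infty$ and $N/T\to h\in(0,\infty]$, then*
$$
\rho_0(C)/T\to\sum_mp_m\mathbf E_m\min\{\ell_m,\phi_h(\omega_mv)\}.
$$

The proof is in Appendix B. The minimum compares the price of a wrong decision with the price of estimating the parameter. The second-order term is the cost of learning which price is lower.

To describe it, define for $t\in[0,\infty]$ and $y\in\mathbb R$
$$
\chi(t,y)=(t+y^-)\mathbf 1_{\{t<\infty\}}+y^+\mathbf 1_{\{t=\infty\}},
$$
where $y^\pm=\max\{\pm y,0\}$. Let $\mathbb E_y$ refer to a standard Brownian motion with drift $y$, and put
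$$
\gamma_R=\inf_\nu\int_{-R}^R\mathbb E_y[\chi(\nu,y)]\,dy,\qquad \gamma=\lim_{R\to\infty}\gamma_R.\tag{4.1}
$$
The infimum runs over stopping times $\nu\in[0,\infty]$ of the observed path. The limit exists by monotonicity and does not depend on the model.

**Lemma 4.1.** *It holds that $1.24<\gamma<\infty$.*

Under A4, define
$$
G_m(\theta)=\gamma\,f_m(\theta)\,s(\theta)\,|v'(\theta)|^{1/3}.
$$

**Theorem 4.2.** *Assume A4. Let $T\to\infty$, $N/T\to\infty$, $\mu_m=O(T^2)$ and $\log(1+\lambda_m)=o(T^{1/3})$. Put $u_m=\sqrt{\mu_m}$, and let $\vartheta_m$ minimize $|2u_ms(\theta)-\lambda_m|$ over $\Lambda_m$. Then*
$$
\rho_0(C)=\sum_mp_m\Big(\mathbf E_m\min\{\lambda_m,2u_ms(\Theta)\}+G_m(\vartheta_m)u_m^{1/3}\Big)+o(T^{1/3}).
$$

Both statements are proved in Appendix C. Here and below, $N/T\to\infty$ includes $N=\infty$.

## 5. Optimal Coefficients and Optimal Run-Length

The dual objective is $L_\kappa(C)=\rho_0(C)-\langle C,\kappa\rangle$. The first theorem is exact and needs only A1.

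**Theorem 5.1.** *Let $N\le\infty$.*

*(a) For every $\kappa$, $V(\kappa)=\sup_{C\ge0}L_\kappa(C)$. If this value is finite, Problem 1 has a solution. The value also equals that of the linear program*
$$
\begin{aligned}
\sup\quad&\varrho_0-\langle C,\kappa\rangle\\
\text{s.t.}\quad&\varrho_n\le D_{m,n}\ \text{ for all } m,n,\qquad \varrho_n\le1+\mathbf E[\varrho_{n+1}\mid\mathcal F_n]\ \text{ for } n<N,
\end{aligned}
$$
*over $C\ge0$ and nonnegative adapted sequences $(\varrho_n)$.*

*(b) A maximizer $C^\star$ of $L_\kappa$ exists if some policy with $\mathbf E[\tau]<\infty$ meets all constraints strictly. This holds for every $\kappa>0$ if $N=\infty$ and $(H,\Theta)$ is $\mathcal F_\infty$-measurable.*

*(c) Let $C^\star$ be any maximizer. A policy solves Problem 1 if and only if it is feasible, is $C^\star$-greedy, and meets every constraint with a positive coefficient with equality. If the minimum of $D_{1,n},\dots,D_{M,n},d_n$ is almost surely attained only once for each $n$, the $C^\star$-greedy policy is the unique solution.*

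*(d) If $P$ is atomless on $\mathcal F_1$ and $V(\kappa)<\infty$, some solution randomizes only its action at time $0$.*

The proof is in Appendix D. For $M=2$ and finite $N$, part (a) and the last sentence of (c) give the theorem of Reinhard et al. (2018) in the tie-free case that its proof addresses. Section 7.1 shows that the randomization in (d) cannot be omitted.

We now solve the program. Let $Q_m$ be the left-continuous quantile function of $v$ under $P_m$, and put
$$
q_m=Q_m(1-\bar\alpha_m),\qquad S_m=\int_0^{1-\bar\alpha_m}\sqrt{Q_m(x)}\,dx.
$$
Thus $S_m$ is the mean of $\sqrt v$ after its largest values, of total probability $\bar\alpha_m$, are replaced by zero. In all asymptotic statements below,
$$
\bar\beta_m=b_m/T,\qquad b_m>0\text{ fixed},\qquad T\to\infty.
$$

**Theorem 5.2.** *Assume A2 and A3. Fix $\bar\alpha_m\in(0,1)$, let $N/T\to h\in(0,\infty]$, and define*
$$
h_0=\max_m\frac1{b_m}\int_0^{1-\bar\alpha_m}Q_m(x)\,dx.
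$$

*(a) If $h<h_0$, Problem 1 is infeasible for all large $T$.*

*(b) If $h>h_0$, it is feasible and $C^\star$ exists for all large $T$. Let $\omega_m$ be the unique solution of*
$$
\int_0^{1-\bar\alpha_m}\max\Big\{Q_m(x)/h,\sqrt{Q_m(x)/\omega_m}\Big\}\,dx=b_m.\tag{5.1}
$$
*Then*
$$
\frac{V(\kappa)}T\to\sum_mp_m\int_0^{1-\bar\alpha_m}\min\Big\{h,\sqrt{\omega_mQ_m(x)}\Big\}\,dx,\qquad\frac{\mu_m^\star}{T^2}\to\omega_m.
$$
*If $Q_m$ is continuous at $1-\bar\alpha_m$, then also $\lambda_m^\star/T\to\phi_h(\omega_mq_m)$.*

*(c) If $h>h_0$ and $h\ge\max_mS_m\sqrt{q_m}/b_m$, then $\omega_m=(S_m/b_m)^2$ and*
$$
V(\kappa)\sim\sum_mp_m\frac{S_m^2}{\bar\beta_m}.
$$

**Corollary 5.1.** *In the setting of Theorem 5.2(b), consider feasible policies with $\mathbf E[\tau]\sim V(\kappa)$. For every $m$,*
$$
\alpha_m(\pi)\to\bar\alpha_m,\qquad e_{m,\tau}\to1\ \text{in }P_m\text{-probability},\qquad\mathbf E_m[\tau\mathbf 1_{\{\delta\ne m\}}]=o(T),
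$$
$$
P_m(\delta\ne m,\ v<q_m)+P_m(\delta=m,\ v>q_m)\to0.
$$
*For $N=\infty$, consider the rule that stops at the first $n$ with $g_n\le n+1$ and selects a minimizer of $D_{m,n}$. No choice of coefficients $C(T)$ makes this rule feasible with $\mathbf E[\tau]\sim V(\kappa)$.*

Both results are proved in Appendix E. The next theorem gives the second-order term and allows the error probabilities to vanish.

**Theorem 5.3.** *Assume A4 and $N/T\to\infty$. The levels $\bar\alpha_m$ may depend on $T$, provided that $\limsup\bar\alpha_m<1$ and $\log(1/\bar\alpha_m)=o(T^{1/3})$. Define $\theta_m\in\Lambda_m$ by $v(\theta_m)=q_m$. Then*
$$
V(\kappa)=\sum_mp_m\left[\frac{S_m^2}{\bar\beta_m}+\gamma\,f_m(\theta_m)\sqrt{q_m}\left(\frac{S_m|v'(\theta_m)|}{\bar\beta_m}\right)^{1/3}\right]+o(T^{1/3}).\tag{5.2}
$$
*Optimal coefficients exist for large $T$, and all of them satisfy*
$$
\sqrt{\mu_m^\star}=S_m/\bar\beta_m+o(T^{2/3}).
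$$
*If $\bar\alpha_m$ is fixed, then $\lambda_m^\star=2\sqrt{q_m}\,S_m/\bar\beta_m+o(T^{2/3})$.*

*Moreover, for every horizon and all $\bar\alpha_m\in(0,1)$, $\bar\beta_m>0$,*
$$
V(\kappa)\ge\sum_mp_m\left(\frac{S_m^2}{\bar\beta_m}-I_m\right),\qquad I_m=\int\frac{((sf_m)')^2}{f_m}.\tag{5.3}
$$

The proof is in Appendix F.

## 6. Discussion

No estimation error is charged after a wrong decision, so a wrong decision acts as an option to abandon the estimation task. By Corollary 5.1, an optimal policy uses this option to the full. It identifies the true hypothesis and then rejects it for the fraction $\bar\alpha_m$ of parameters that are hardest to estimate. A designer who does not want this behavior should lower $\bar\alpha_m$ or change the loss.

The rule in the last part of Corollary 5.1 is that of Reinhard et al. (2024). Their analysis lets all levels tend to zero, so there is no conflict. The corollary shows that the rule is not first-order optimal at fixed error probabilities, however it is tuned.

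For fixed $\bar\alpha_m$, the second term in (5.2) is strictly positive, so the order $\bar\beta^{-1/3}$ is exact. If all $\bar\alpha_m\to0$, then $f_m(\theta_m)\to0$, and the leading term is accurate to $o(T^{1/3})$.

The second-order result is limited to the scalar models in A4. We do not have a closed form for $\gamma$.

## 7. Examples

We revisit the two Gaussian models of Reinhard et al. (2018). Both satisfy A2 and A3, for the following reasons.

The likelihood is positive and the priors are nondegenerate. The parameter is the limit of a sample mean and determines $H$, so $e_{H,n}\to1$. The normalized likelihood is a normal or inverse gamma density. After centering at the sample mean and scaling by $\sqrt n$, it converges to $\mathcal N(0,v(\Theta))$ with bounded fourth moments. The prior density is bounded and is almost surely positive and continuous at $\Theta$. Hence $n\sigma^2_{H,n}\to v(\Theta)$. Finally, Remark 2.1 applies to the sample mean.

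### 7.1. Shift-in-Mean Test

Let $X_n\sim\mathcal N(\Theta,\sigma^2)$, where $\Theta$ has a Gamma prior under one hypothesis and $-\Theta$ has the same prior under the other. Since $v=\sigma^2$, Theorem 5.2 gives, for $N=\infty$,
$$
V(\kappa)\sim\sum_mp_m\frac{\sigma^2(1-\bar\alpha_m)^2}{\bar\beta_m},\qquad
\lambda_m^\star\sim\frac{2\sigma^2(1-\bar\alpha_m)}{\bar\beta_m},\qquad
\mu_m^\star\sim\frac{\sigma^2(1-\bar\alpha_m)^2}{\bar\beta_m^2}.
$$
The shortest feasible horizon is asymptotic to $\max_m\sigma^2(1-\bar\alpha_m)/\bar\beta_m$.

This model also shows why the original theorem needs a correction. Let $a<1/2$ be the error probability of deciding by the sign of $X_1$. Take $\bar\alpha_1=\bar\alpha_2=a/2+1/4$, and let each $\bar\beta_m$ exceed the prior variance. The sign test is strictly feasible, so $C^\star$ exists.

Using the sign test with probability $1/2$, and otherwise tossing a coin without sampling, is feasible. Hence $L_\kappa(C^\star)\le1/2$. A non-randomized policy either takes at least one sample or has an error probability equal to one. Thus no feasible non-randomized policy attains the dual value, although the observations are continuous.

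### 7.2. Shift-in-Variance Test

For centered Gaussian data with variance $\Theta$, the squared observations form a natural exponential family with $v(\theta)=2\theta^2$. Let $\theta_m$ be the $(1-\bar\alpha_m)$-quantile of the prior. For $N=\infty$,
$$
V(\kappa)\sim\sum_m\frac{2p_m}{\bar\beta_m}\Big(\mathbf E_m[\Theta\mathbf 1_{\{\Theta\le\theta_m\}}]\Big)^2.
$$
By Corollary 5.1, the optimal policy asymptotically rejects the true hypothesis exactly when $\Theta>\theta_m$. Reinhard et al. (2018) found numerically that very large sample variances lead to a decision for the small-variance hypothesis, and attributed this to the cost of estimation. The corollary confirms that explanation and shows that the effect persists without truncation.

Their priors do not satisfy A4. For priors that do, the second-order term is
$$
2^{7/6}\gamma\sum_mp_mf_m(\theta_m)\,\theta_m^{4/3}\,(S_m/\bar\beta_m)^{1/3}.
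$$

## 8. Conclusions

The duality between the constrained and the Bayesian formulations holds without truncation or structural assumptions once ties are handled correctly. For small estimation errors, the dual problem has an explicit asymptotic solution. The optimal run-length is governed by a trimmed mean. Under A4, learning which parameters to trim adds a cube-root term with a universal constant.

## Appendix A. Proof of Theorem 3.1

The process $n+\rho_n-\sum_{k<n}(d_k-\rho_k)$ is a martingale, also after adjoining $U$ to the filtration. For every stopping time $\tau\le N$ and integer $j$,
$$
\mathbf E[\tau\wedge j+\rho_{\tau\wedge j}]=\rho_0+\mathbf E\sum_{k<\tau\wedge j}(d_k-\rho_k).\tag{A.1}
$$
We have
$$
0\le\rho_n\le g_n\le\max_m\lambda_m+\max_m\mu_m\,\mathbf E[|\Theta|^2\mid\mathcal F_n],
$$
so the variables $\rho_{\tau\wedge j}$ are uniformly integrable. Letting $j\to\infty$ gives, for every policy,
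$$
J_C(\pi)=\rho_0+\mathbf E\Big[\sum_{k<\tau}(d_k-\rho_k)+D_{\delta,\tau}-\rho_\tau\Big].\tag{A.2}
$$
All differences on the right are nonnegative. They vanish exactly for greedy policies.

If $\tau$ is the first time at which $\rho_n=g_n$, then (A.1) gives $\mathbf E[\tau\wedge j]\le\rho_0$. This time is therefore finite almost surely and defines a greedy policy. ∎

## Appendix B. Proof of Theorem 4.1

*Lower bound.* Under $P_m$, let
$$
F_T=\inf_{n\le N}\big(n/T+T\omega_m\sigma^2_{m,n}\big).
$$
For each fixed $n$, the expression in parentheses tends to infinity. For $\zeta\in(0,1)$, A2 gives $n\sigma^2_{m,n}\ge(1-\zeta)v$ for all large $n$. Hence
$$
\liminf F_T\ge\phi_h(\omega_mv)\qquad P_m\text{-almost surely}.\tag{B.1}
$$
Every policy satisfies $J_C(\pi)/T\ge\sum_mp_m\mathbf E_m\min\{\ell_m,F_T\}$. Fatou's lemma gives the lower bound.

*Upper bound.* Fix $\varepsilon\in(0,h)$ and put $n_1=\lceil\varepsilon T\rceil$. Let $\hat m$ maximize $e_{m,n_1}$ and let $\hat v=n_1r_{\hat m,n_1}$. If $\phi_h(\omega_{\hat m}\hat v)>\ell_{\hat m}$, stop at $\tau=n_1$. Otherwise stop at
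$$
\tau=\max\Big\{n_1,\min\big\{N,\lceil T\sqrt{\omega_{\hat m}\hat v}\,\rceil\big\}\Big\}.
$$
Since $\phi_h(x)\ge2\sqrt x$, the ratio $\tau/T$ is bounded by a constant.

Selecting the hypothesis with the smallest $r_{m,n}$ shows that
$$
g_n\le\sum_k\lambda_ke_{k,n}+\underline r_n\max_k\mu_k.\tag{B.2}
$$
Therefore $g_\tau\le\Xi+\underline r_\tau\max_k\mu_k$, where $\Xi=\min\{\sum_k\lambda_ke_{k,\tau},D_{\hat m,\tau}\}$. By optional stopping and A3,
$$
T^2\mathbf E[\underline r_\tau]\le T^2\mathbf E[\underline r_{n_1}]=o(T).
$$

Almost surely, $\hat m=H$ eventually and $\hat v\to v$. Use the first term of $\Xi$ in the first stopping case and the second term in the other. By A2,
$$
\limsup(\tau+\Xi)/T\le\varepsilon+\min\{\ell_H,\phi_h(\omega_Hv)\}.
$$
The variables $(\tau+\Xi)/T$ are uniformly bounded. Apply the reverse Fatou lemma and let $\varepsilon\to0$. ∎

## Appendix C. Proofs of Lemma 4.1 and Theorem 4.2

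### C.1. A Problem with One Hypothesis

We first work under a fixed $P_m$ and drop the index $m$. Changing the sign of the data if necessary, assume $v'>0$ on $\Lambda$. Inside expectations, functions of $\theta$ are evaluated at $\Theta$. The letter $K$ denotes constants that depend only on the model.

A procedure stops at $\tau$, reports an estimate on an event $A$, and abandons on $A^c$. Its cost is
$$
\mathbf E\big[\tau+\lambda\mathbf 1_{A^c}+u^2\mathbf 1_A(\hat\theta-\Theta)^2\big].
$$
Let $W$ be the infimum of this cost. Let $\overline W\ge W$ be the infimum over procedures with $\hat\theta\in\Lambda$ and $\tau\le1+u\max_\Lambda s$. Put $W_0=\mathbf E\min\{\lambda,2us\}$, and let $\vartheta$ minimize $|2us(\theta)-\lambda|$ over $\Lambda$.

We show that, as $u\to\infty$ and uniformly in $\lambda\ge0$,
$$
W\text{ and }\overline W\text{ both equal }W_0+G(\vartheta)u^{1/3}+o(u^{1/3}).\tag{C.1}
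$$
Both bounds reduce to the functional
$$
\Gamma(\nu)=\mathbf E[\chi(\nu,2us-\lambda)],
$$
where the stopping time $\nu$ is the time of abandonment and $\nu=\infty$ means that an estimate is reported.

### C.2. Lower Bound in Terms of Γ

This step is an integration by parts of van Trees type; compare Gill and Levit (1995) and Woodroofe (1981). Put
$$
Y_n(\theta)=\sum_{i\le n}(X_i-\theta),\qquad w=(sf)'/f,\qquad\xi_n=Y_n/s+w,\qquad I=\mathbf E[w^2]<\infty.
$$
Write $\mathbf E^n$ for the posterior expectation at time $n$. The log-likelihood has derivative $Y_n/v$, and $f$ vanishes at the endpoints of $\Lambda$. Hence, for continuously differentiable $\varphi$ that may depend on the data up to time $n$,
$$
\mathbf E^n[\xi_n\varphi]=-\mathbf E^n[s\varphi'].\tag{C.2}
$$
The choices $\varphi=\hat\theta-\theta$ and $\varphi=Y_n/s$ give
$$
\mathbf E^n[\xi_n(\hat\theta-\Theta)]=\mathbf E^n[s],\qquad\mathbf E^n[(\xi_n-w)(\xi_n-s')]=n.\tag{C.3}
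$$

Consider a procedure of finite cost. Wald's identities, applied conditionally on $\Theta$, give $\mathbf E[\xi_\tau^2]=\mathbf E[\tau]+I$. On $A$, use
$$
\xi_\tau^2+u^2(\hat\theta-\Theta)^2\ge2u\xi_\tau(\hat\theta-\Theta).
$$
Applying the first identity in (C.3) on each event $A\cap\{\tau=n\}$ shows that the cost is at least
$$
\mathbf E\big[2us\,\mathbf 1_A+(\lambda+\xi_\tau^2)\mathbf 1_{A^c}\big]-I.
$$
In particular,
$$
W\ge W_0-I.\tag{C.4}
$$

For $\zeta>0$, the second identity in (C.3) gives $n\le(1+\zeta)\mathbf E^n[\xi_n^2]+K_\zeta\mathbf E^n[1+w^2]$. Apply this on $A^c\cap\{\tau=n\}$ and sum over $n$. Taking $\nu=\tau$ on $A^c$ and $\nu=\infty$ on $A$, and enlarging $K_\zeta$, we obtain
$$
W\ge W_0+\frac{\inf_\nu\Gamma(\nu)}{1+\zeta}-K_\zeta.\tag{C.5}
$$

### C.3. Upper Bound in Terms of Γ

Let $n_1\to\infty$ with $n_1=o(u)$. Let $\nu$ be a non-randomized stopping time with values in $\{0,\dots,n_1,\infty\}$.

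Abandon at $\nu$ if it is finite. On $A=\{\nu=\infty\}\in\mathcal F_{n_1}$, let $\tilde\theta$ be the projection of the sample mean $\bar X_{n_1}$ onto $\Lambda$. Continue to $n_2=\lceil us(\tilde\theta)\rceil$, which exceeds $n_1$ for large $u$, and report the projection of $\bar X_{n_2}$.

Given $\Theta$ and $\mathcal F_{n_1}$, the expected cost on $A$ is at most
$$
n_2+u^2\frac{Y_{n_1}^2+(n_2-n_1)v}{n_2^2}
=2us+\frac{(n_2-us)^2}{n_2}+\frac{u^2}{n_2^2}(Y_{n_1}^2-n_1v).
$$
Since $s$ is Lipschitz on $\Lambda$, the middle term has expectation at most $Ku/n_1$.

For the last term, put $\tilde w=s(w+s')$. Taking $\varphi=s$ and $\varphi=sY_n$ in (C.2) gives
$$
\mathbf E^n[Y_n]=-\mathbf E^n[\tilde w],\qquad\mathbf E^n[Y_n^2-nv]=-\mathbf E^n[\tilde wY_n].
$$
Therefore
$$
\mathbf E\big|\mathbf E^n[Y_n^2-nv]\big|\le\|\tilde w-\mathbf E^n\tilde w\|_2\,\|Y_n\|_2+\|\tilde w\|_2^2=o(\sqrt n).
$$
Here $\|Y_n\|_2=O(\sqrt n)$, and $\mathbf E^n\tilde w\to\tilde w$ in $L^2$ because $\Theta=\lim\bar X_n$. The factor $\mathbf 1_Au^2/n_2^2$ is bounded and $\mathcal F_{n_1}$-measurable. Thus
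$$
\overline W\le W_0+\Gamma(\nu)+Ku/n_1+o(\sqrt{n_1}).\tag{C.6}
$$

### C.4. The Local Limit of Γ

By compactness, it suffices to prove (C.1) along sequences with $u\to\infty$ and $\vartheta\to\vartheta_\infty$. Fix a perfect square $R\ge1$ and set
$$
\varepsilon=R^{-3/2},\qquad n_0=(uv'(\vartheta))^{2/3},\qquad l=\lceil\varepsilon n_0\rceil,\qquad n_1=(R/\varepsilon)\,l.
$$
The ratio $R/\varepsilon$ is an integer. The last two terms of (C.6) are at most $Ku^{1/3}/R+o(u^{1/3})$.

If $\lambda/(2u)\notin s(\Lambda)$, then $\vartheta$ is an endpoint and $f(\vartheta)=0$. One of $\nu\equiv0$ and $\nu\equiv\infty$ has $\Gamma(\nu)=0$. Since $R$ is arbitrary, (C.4) and (C.6) settle this case.

Assume from now on that $\lambda=2us(\vartheta)$. Introduce
$$
\theta(y)=\vartheta+\frac{s(\vartheta)y}{\sqrt{n_0}},\qquad\psi(y)=\frac{2us(\theta(y))-\lambda}{n_0}.
$$
Since $2ss'=v'$, we have $\psi(y)\to y$ locally uniformly. Whenever $\theta(y)\in\Lambda$, the value $\psi(y)$ has the sign of $y$ and $|\psi(y)|\le K|y|$. Let $P_y$ and $\mathbf E_y$ refer to $\Theta=\theta(y)$. Then
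$$
\tilde\Gamma(\nu):=\frac{\Gamma(\nu)}{s(\vartheta)\sqrt{n_0}}=\int\mathbf E_y[\chi(\nu/n_0,\psi(y))]\,f(\theta(y))\,dy.\tag{C.7}
$$

Let $\tilde\Gamma_R$ be this integral restricted to $|y|\le R$. Let $\nu_R$ be a non-randomized minimizer of $\tilde\Gamma_R$ among stopping times with values in $\{l,2l,\dots,n_1,\infty\}$.

Any stopping time can be moved to this grid. Replace values above $n_1$ by $\infty$ and round the others up. For $|y|\le R$, this increases $\chi$ by at most $\varepsilon+o(1)$. Hence
$$
\inf_\nu\tilde\Gamma(\nu)\ge\tilde\Gamma_R(\nu_R)-KR^{-1/2}-o(1).\tag{C.8}
$$
Let $\gamma'_R$ be the infimum in (4.1) over the grid $\{\varepsilon,2\varepsilon,\dots,R,\infty\}$. The same argument gives $\gamma_R\le\gamma_R'\le\gamma_R+2R^{-1/2}$.

We claim that
$$
\tilde\Gamma_R(\nu_R)\to f(\vartheta_\infty)\gamma_R'.\tag{C.9}
$$
Under $P_0$, the variables $Z_j=Y_{jl}(\vartheta)/(s(\vartheta)\sqrt{n_0})$ form a random walk. By Lyapunov's theorem, its increments converge in law to $\mathcal N(0,\varepsilon)$. Taylor expansion shows that the likelihood ratio of $P_y$ to $P_0$ at time $jl$ is
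$$
\mathrm{LR}_j(y)=\exp\{(y+o(1))Z_j-j\varepsilon y^2/2+o(1)\},
$$
with deterministic $o(1)$ terms. For a stopping time on the grid,
$$
\tilde\Gamma_R(\nu)=\int_{-R}^R\psi(y)^+f(\theta(y))\,dy+\sum_j\mathbf E_0[\mathbf 1_{\{\nu=jl\}}F_j],
$$
where
$$
F_j=\int_{-R}^R\Big(\frac{jl}{n_0}-\psi(y)\Big)\mathrm{LR}_j(y)f(\theta(y))\,dy.
$$
The Brownian problem, multiplied by $f(\vartheta_\infty)$, has the same representation with the limiting quantities.

Each $F_j$ is a function of $Z_j$. By backward induction, the optimal value is the same in every filtration in which the walk is adapted and its increments are independent of the past. We may therefore generate the increments of all the walks, including the Gaussian one, as quantile transforms of the same independent uniforms, and use their common filtration.

The likelihood ratios then converge almost surely. They and their limits have mean one, so they converge in $L^1$ by Scheffé's lemma. Dominated convergence in $y$ gives $L^1$ convergence of each $F_j$. The optimal stopping values differ by at most the sum of these finitely many $L^1$ distances. This proves (C.9).

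### C.5. Extension to the Whole Parameter Range

We construct a stopping time $\nu\in\{1,\dots,n_1,\infty\}$ with
$$
\tilde\Gamma(\nu)\le\tilde\Gamma_R(\nu_R)+KR^{-1/2}+o(1).\tag{C.10}
$$
Let $k_0<\dots<k_{i^*}$ consist of the powers of two below $l$, starting at $1$, followed by $l$. Define
$$
t_i=\frac{k_i}{n_0},\qquad a_i=\frac12t_i^{-2/3},\qquad\hat y_i=\frac{\sqrt{n_0}\,(\bar X_{k_i}-\vartheta)}{s(\vartheta)}.
$$
Then $t_i\le2t_{i-1}$ and $a_{i^*}\le R/2$. For large $u$, we also have $t_i\le2$ and $\sum_it_i^{1/3}\le K\varepsilon^{1/3}=KR^{-1/2}$.

The rule is as follows.

1. Abandon at the first $k_i$ with $\hat y_i\ge a_i$. Denote this event by $\mathcal E_i$.
2. If no $\mathcal E_i$ occurs and $\hat y_{i^*}\le-a_{i^*}$, set $\nu=\infty$.
3. Otherwise set $\nu=\nu_R$.

This is a stopping time because $\nu_R\ge l$.

All integrals below run over $\{y:\theta(y)\in\Lambda\}$. Let
$$
B_i=\{|\hat y_i-y|\ge\max(a_i,|y|/2)\}.
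$$
The tenth central moment of $\bar X_n$ is at most $Kn^{-5}$, uniformly on $\Lambda$. Markov's inequality gives $P_y(B_i)\le Kt_i^{-5}\max(a_i,|y|)^{-10}$. Consequently,
$$
\int\max(a_i,|y|)P_y(B_i)\,dy\le Kt_i^{-5}a_i^{-8}\le Kt_i^{1/3}.\tag{C.11}
$$

On $\mathcal E_i$, the loss is $t_i+\psi(y)^-$. For $y\le0$ we have $\mathcal E_i\subset B_i$, so the term $\psi^-$ contributes at most $Kt_i^{1/3}$. For $i\ge1$ and $y\ge2a_{i-1}$ we have $\mathcal E_i\subset B_{i-1}$. Hence, for $i\ge1$,
$$
t_i\int P_y(\mathcal E_i)\,dy\le t_i\Big(2a_{i-1}+\int\big(P_y(B_i)+P_y(B_{i-1})\big)\,dy\Big)\le Kt_i^{1/3}.
$$
For $i=0$, the left side is $O(n_0^{-1/2})$, because $t_0=1/n_0$ and the range of $y$ has length $O(\sqrt{n_0})$.

Suppose next that no $\mathcal E_i$ occurs. The loss can exceed $\mathbf 1_{\{|y|\le R\}}\chi(\nu_R/n_0,\psi(y))$ only in three cases:

- $0<y\le R$ and $\hat y_{i^*}\le-a_{i^*}$;
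- $y>R$, where necessarily $\hat y_{i^*}<a_{i^*}$;
- $y<-R$ and $\hat y_{i^*}>-a_{i^*}$.

In each case $B_{i^*}$ occurs and the loss is at most $K|y|$. By (C.11), these cases contribute at most $Kt_{i^*}^{1/3}$. Since $f$ is bounded, summing all contributions proves (C.10).

### C.6. Completion of the Proofs

Take any model satisfying A4 and keep $\vartheta$ fixed in the interior of $\Lambda$. Compare (C.8) for arbitrary $R$ with (C.10) for $R=1$, using (C.9) in both. This bounds $\gamma_R$ uniformly in $R$, so $\gamma<\infty$.

For $y>0$,
$$
\chi(\nu,y)\ge\int_0^y\mathbf 1_{\{\nu>t\}}\,dt,\qquad\chi(\nu,-y)\ge\int_0^y\mathbf 1_{\{\nu\le t\}}\,dt.
$$
Let $Z$ be standard normal. Any test between drifts $y$ and $-y$ at time $t$ has error probabilities summing to at least $2P(Z>y\sqrt t)$. Hence
$$
\gamma\ge2\int_0^\infty\!\!\int_0^yP(Z>y\sqrt t)\,dt\,dy=3\,\mathbf E[(Z^+)^{4/3}]>1.24.
$$
This proves Lemma 4.1.

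Now combine (C.5)–(C.10). Let $u\to\infty$, then $R\to\infty$ and $\zeta\to0$. Since $\gamma f(\vartheta)s(\vartheta)\sqrt{n_0}=G(\vartheta)u^{1/3}$, we obtain (C.1). For bounded $u$, the quantities $W$, $\overline W$ and $W_0$ are bounded uniformly in $\lambda$. The error in (C.1) is therefore $o(T^{1/3})$ whenever $u=O(T)$.

Finally, return to $M$ hypotheses. Conditioning on $H=m$, with $A=\{\delta=m\}$, gives $\rho_0(C)\ge\sum_mp_mW_m$.

For the converse, take $n_*$ initial samples and let $\Lambda_{\hat m}$ be the interval closest to their mean. Chernoff's bound gives $P(\hat m\ne H)\le2e^{-cn_*}$ for some $c>0$. Choose
$$
n_*=\Big\lceil c^{-1}\log\big(T^2(1+\max_m\lambda_m)\big)\Big\rceil=o(T^{1/3}).
$$
On fresh samples, run a procedure from the class defining $\overline W_{\hat m}$ whose cost under $P_{\hat m}$ is at most $\overline W_{\hat m}+1$. Decide for $\hat m$ if it reports an estimate, and for another hypothesis if it abandons.

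The run-length is $O(T)$, so the policy respects the horizon for large $T$. On $\{\hat m\ne H\}$ its loss is $O(T^2+\max_m\lambda_m)$. Thus
$$
\rho_0(C)\le\sum_mp_m\overline W_m+n_*+O(1),
$$
and Theorem 4.2 follows from (C.1). ∎

## Appendix D. Proof of Theorem 5.1

Integrating out $U$ represents a policy by $\mathcal F_n$-measurable probabilities $x_{m,n}\ge0$ of stopping at $n$ and deciding for $m$. They sum to one and vanish for $n>N$. Conversely, given such an array, divide $[0,1)$ into consecutive intervals of lengths $x_{m,n}$, ordered first by $n$, and act according to the interval containing $U$.

Give each set $\{x\in L^2(\mathcal F_n):0\le x\le1\}$ its weak topology. The product of these sets is compact. The policies with $\mathbf E[\tau]\le t$ are exactly the arrays that vanish for $n>N$ and satisfy, for all $k\ge1$,
$$
\sum_{m,\,n\le k}x_{m,n}\le1,\qquad\sum_{m,\,n\le k}\mathbf E[x_{m,n}]\ge1-\frac tk,\qquad\sum_{m,\,n\le k}n\,\mathbf E[x_{m,n}]\le t.
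$$
They therefore form a compact convex set. By (3.1), the errors are affine in $x$. The errors and the run-length are lower semicontinuous, being suprema of continuous functionals obtained by truncation.

(a) It follows that $V$ is convex and lower semicontinuous on $\mathbb R^{2M}$, and is attained where finite. It is nonnegative and not identically infinite. The Fenchel–Moreau theorem (Rockafellar, 1970, Theorem 12.2) gives
$$
V(\kappa)=\sup_{C\in\mathbb R^{2M}}\Big\{\inf_{\kappa'}\big(V(\kappa')+\langle C,\kappa'\rangle\big)-\langle C,\kappa\rangle\Big\}.
$$
The inner infimum is $\rho_0(C)$ for $C\ge0$ and $-\infty$ otherwise.

The sequence $(\rho_n)$ is feasible for the linear program. For any other feasible $(\varrho_n)$, the derivation of (A.2) gives $\varrho_0\le J_C(\pi)$ for all $\pi$. Hence the program has the same value.

(b) Strict feasibility places $\kappa$ in the interior of $\{V<\infty\}$. A convex function has a subgradient at every such point (Rockafellar, 1970, Theorem 23.4), so the supremum is attained. If $(H,\Theta)$ is $\mathcal F_\infty$-measurable, martingale convergence shows that fixed sample sizes achieve arbitrarily small errors.

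(c) For every feasible policy,
$$
\mathbf E[\tau]-V(\kappa)=\big(J_{C^\star}(\pi)-\rho_0(C^\star)\big)+\langle C^\star,\kappa-\kappa(\pi)\rangle.
$$
Both terms are nonnegative, so Theorem 3.1 gives the characterization. Without ties there is only one greedy policy. It must be the solution that exists by (a).

(d) Take an optimal policy that samples with positive probability; otherwise there is nothing to prove. Condition it on $\tau\ge1$. Consider all policies with $\tau\ge1$ whose run-length and errors do not exceed those of this conditional policy. They form a nonempty compact convex set, which has an extreme point $x$ by the Krein–Milman theorem.

Realize $x$ by intervals as above. Conditioning on $U<1/2$ and on $U\ge1/2$ gives policies $x'$ and $x''$ with $x=(x'+x'')/2$. If $x$ is not $\{0,1\}$-valued, the event $B=\{P(x'\ne x''\mid\mathcal F_1)>0\}$ has positive probability.

The bounded $\mathcal F_1$-measurable functions supported on $B$ form an infinite-dimensional space. Hence there is a nonzero such $\varphi$, with $|\varphi|\le1$, for which the perturbation $\varphi(x'-x'')/2$ changes neither the run-length nor any of the $2M$ errors. The arrays $x\pm\varphi(x'-x'')/2$ are then distinct policies in the set, contradicting extremality.

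Thus $x$ is non-randomized. Keep the original action at time $0$ and continue with $x$. ∎

## Appendix E. Proofs of Theorem 5.2 and Corollary 5.1

By Theorem 4.1, the concave functions $L_\kappa(T\ell,T^2\omega)/T$ converge on the open positive orthant to
$$
L_\infty(\ell,\omega)=\sum_mp_m\big(\mathbf E_m\min\{\ell_m,\phi_h(\omega_mv)\}-\ell_m\bar\alpha_m-\omega_mb_m\big).
$$
Pointwise convergence of finite concave functions on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8).

For fixed $\omega_m$, the $m$th bracket is maximized exactly when $\ell_m$ is a $(1-\bar\alpha_m)$-quantile of $\phi_h(\omega_mv)$. Its maximum is
$$
\int_0^{1-\bar\alpha_m}\phi_h(\omega_mQ_m(x))\,dx-\omega_mb_m.\tag{E.1}
$$
The derivative of the integral with respect to $\omega_m$ is the left side of (5.1). It decreases continuously from infinity to $h^{-1}\int_0^{1-\bar\alpha_m}Q_m$, strictly while it exceeds this limit.

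If $h<h_0$, then $L_\infty$ is unbounded above, so $V(\kappa)/T\to\infty$. A feasible problem has $V(\kappa)\le N=O(T)$. This proves (a).

If $h>h_0$, equation (5.1) has a unique root, and the maximizers of $L_\infty$ form a compact product of intervals in the open orthant. Enclose this set in the interior of a slightly larger box. Uniform convergence and concavity show that, for large $T$, the rescaled dual objective has maximizers and all of them lie in the box.

Shrinking the box proves the limits of the coefficients. Theorem 5.1(a) gives $V(\kappa)/T\to\max L_\infty$. Substituting (5.1) into (E.1) yields the value in (b). Under the condition in (c), $\omega_m=(S_m/b_m)^2$ solves (5.1). This proves Theorem 5.2.

For the corollary, take $\omega_m$ from (5.1) and $\ell_m=\phi_h(\omega_mq_m)$. Under $P_m$, put $F=\phi_h(\omega_mv)$ and
$$
Z_T=\tau/T+\ell_m\mathbf 1_{\{\delta\ne m\}}+T\omega_m\sigma^2_{m,\tau}\mathbf 1_{\{\delta=m\}}-\min\{\ell_m,F\}.
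$$
Feasibility and $\mathbf E[\tau]/T\to\max L_\infty$ give
$$
\sum_mp_m\big(\mathbf E_m[Z_T]+\ell_m(\bar\alpha_m-\alpha_m(\pi))\big)\le o(1).
$$
By (B.1) and bounded convergence, $\mathbf E_m[Z_T^-]\to0$. Hence $\alpha_m(\pi)\to\bar\alpha_m$ and $\mathbf E_m|Z_T|\to0$.

On $\{\delta\ne m\}$, we have $Z_T=\tau/T+(\ell_m-F)^+$. On $\{\delta=m\}$, we have $Z_T\ge F_T-\min\{\ell_m,F\}$, whose lower limit is at least $(F-\ell_m)^+$. Since $\phi_h$ is strictly increasing, the claims about $\tau\mathbf 1_{\{\delta\ne m\}}$ and $v$ follow.

Furthermore, $\mathbf E[r_{\delta,\tau}]\le\sum_mp_m\bar\beta_m\to0$, while every $r_{m,n}$ is positive. Thus $\tau\to\infty$ in probability. Under $P_m$, A2 now gives $e_{m,\tau}\to1$ and $\tau r_{m,\tau}\to v$ in probability.

Suppose finally that the threshold rule were feasible with $\mathbf E[\tau]\sim V(\kappa)$. It satisfies $D_{\delta,\tau}\le\tau+1$. Under $P_m$, both $\{\delta\ne m\}$ and $\{\delta=m\}$ have positive limiting probability. On the first event, $\lambda_me_{m,\tau}\le\tau+1$, which forces $\lambda_m=o(T)$. On the second, $\mu_mr_{m,\tau}\le\tau+1$, which forces $\mu_m=O(T^2)$.

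By (B.2) and A3, $g_{\lceil\varepsilon T\rceil}/T\to0$ in probability for every $\varepsilon>0$. The rule therefore has $\tau/T\to0$ in probability. Then $T\sigma^2_{m,\tau}\to\infty$ in $P_m$-probability, contradicting $T\beta_m(\pi)\le b_m$. ∎

## Appendix F. Proof of Theorem 5.3

A fixed sample of size $O(T)$, with the nearest-interval decision and the sample mean, meets the levels $\kappa/2$. Hence $C^\star$ exists for large $T$, and Theorem 5.1 gives
$$
V(\kappa)+\tfrac12\langle C^\star,\kappa\rangle=L_{\kappa/2}(C^\star)\le V(\kappa/2)=O(T).
$$
Thus $\mu_m^\star=O(T^2)$ and $\lambda_m^\star=O(T/\bar\alpha_m)$, so Theorem 4.2 applies to $C^\star$.

For coefficients covered by that theorem, completing the square gives
$$
L_\kappa(C)=\sum_mp_m\Big(\frac{S_m^2}{\bar\beta_m}-\Delta_m(C)+G_m(\vartheta_m)u_m^{1/3}\Big)+o(T^{1/3}),\tag{F.1}
$$
where
$$
\Delta_m(C)=\bar\beta_m\Big(u_m-\frac{S_m}{\bar\beta_m}\Big)^2+\Big[2u_mS_m+\lambda_m\bar\alpha_m-\mathbf E_m\min\{\lambda_m,2u_ms\}\Big].
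$$
The square bracket is nonnegative. This is clear for $u_m=0$. Otherwise, with $z_m=\lambda_m/(2u_m)$, it equals
$$
2u_m\int_{\sqrt{q_m}}^{z_m}\big(\bar\alpha_m-P_m(s(\Theta)>x)\big)\,dx,\tag{F.2}
$$
and the integrand has the sign of $x-\sqrt{q_m}$.

Let $C^\circ$ be given by $u_m=S_m/\bar\beta_m$ and $z_m=\sqrt{q_m}$. Then $\Delta_m(C^\circ)=0$ and $\vartheta_m=\theta_m$, so $L_\kappa(C^\circ)$ has the expansion in (5.2).

Since $L_\kappa(C^\star)\ge L_\kappa(C^\circ)$, equation (F.1) gives $\Delta_m(C^\star)=O(T^{1/3})$. Consequently,
$$
u_m^\star=S_m/\bar\beta_m+O(T^{2/3}).
$$
This is of exact order $T$, because $S_m$ is bounded away from zero. The integral in (F.2) therefore tends to zero at $C^\star$.

If $|s(\vartheta_m^\star)-\sqrt{q_m}|\ge2\zeta$, that integral is at least $\zeta$ times the smallest probability that $s(\Theta)$ lies in a subinterval of $s(\Lambda_m)$ of length $\zeta$. By A4, this probability is positive and independent of $T$. Hence $\vartheta_m^\star-\theta_m\to0$.

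Uniform continuity of $G_m$ and (F.1) now give
$$
0\le L_\kappa(C^\star)-L_\kappa(C^\circ)=-\sum_mp_m\Delta_m(C^\star)+o(T^{1/3}).
$$
Since $V(\kappa)=L_\kappa(C^\star)$, this proves (5.2). It also gives $\Delta_m(C^\star)=o(T^{1/3})$, and hence the expansion of $\sqrt{\mu_m^\star}$.

For fixed $\bar\alpha_m$, the density of $s(\Theta)$ is positive and continuous at $\sqrt{q_m}$. The integral in (F.2) is then at least a positive constant times $\min\{1,(z_m-\sqrt{q_m})^2\}$. Thus $z_m^\star=\sqrt{q_m}+o(T^{-1/3})$, which gives the expansion of $\lambda_m^\star=2u_m^\star z_m^\star$.

Finally, (C.4) holds without passing to a limit. Inserting it into $V(\kappa)\ge\sum_mp_mW_m-\langle C^\circ,\kappa\rangle$ proves (5.3). ∎
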